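\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rE}{\rho_{\rm E}}
\newcommand{\dE}{d_{\rm E}}
\newcommand{\pE}{\pi_{\rm E}}
\newcommand{\hE}{h_{\rm E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\seeproof}[1]{\noindent\textbf{Proof.} Given in Supplementary Material~\ref{#1}.\medskip}

\title{Locating Gradient Explosion in Generative Adversarial Imitation Learning:\\
Two-Sided Bounds and Exact Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
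Generative adversarial imitation learning (GAIL) can be unstable when the policy is nearly deterministic. Wang et al.\ (2024) stated that its gradient estimator explodes with probability at least that of a disparity between the expert's and the imitator's actions. We show that this bound fails: for every fixed expert, the limiting probability is zero. We replace it by non-asymptotic upper and lower bounds with optimal exponents, valid for all dynamics and all experts. We then find the exact asymptotic probability of explosion for minibatches. For noise level $\sigma$, action dimension $m$ and an expert with a regular action density, a batch of size $n$ explodes with probability tending to one when
$\sigma^{-m}\log^{-m/2}(1/\sigma)\ll n\ll\sigma^{-m-2}$.
An explicit law holds at the lower edge, and the upper edge is sharp for $m\ge2$ under a coverage condition. When the expert has the imitator's noise level and the policy class is nondegenerate, every continuous training path to the expert meets a true gradient of order $1/\sigma$. Finally, we identify the reward functions that remove the minibatch explosion.
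\end{abstract}

\section{Introduction}
In imitation learning, an agent has demonstrations of a task and no reward for it. GAIL \citep{ho} supplies the reward through a discriminator that separates the expert's state-action pairs from the agent's. With the optimal discriminator, the agent minimizes the Jensen--Shannon (JS) divergence between two occupancy measures.

The agent's policy can be stochastic (ST-GAIL) or deterministic (DE-GAIL). Deterministic variants need far fewer interactions \citep{kostrikov}, but \citet{wang} found that they often diverge. To explain this, they modelled a deterministic policy $h$ by a Gaussian policy with covariance $\Sigma\to0$. Their Theorem~1 states that the JS gradient estimator at an expert pair $(s,a)$ diverges with probability at least that of $\|\Sigma^{-1}(a-h(s))\|$ exceeding every constant. It gives no upper bound or rate, and it treats neither minibatches nor the true gradient. We know of no later result that determines this probability.

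When, then, does the gradient explode? We answer this for the same estimator and policy model. A large disparity turns out to make the estimator vanish, and explosion comes from expert actions that lie close to the imitator's. Our contributions are as follows.
\begin{itemize}
\item We bound the explosion probability from both sides, with optimal exponents and no assumption on the dynamics or the expert (Theorem~\ref{t1}). This corrects the earlier theorem (Corollary~\ref{c1}) and extends to imperfect discriminators (Corollary~\ref{c2}).
\item We determine the batch sizes at which the estimator explodes, and the exact asymptotic probability and size of the explosion at its onset (Theorem~\ref{t2}).
\item We show that the true gradient has worst-case order $\sigma^{-1}(1-\gamma)^{-1/2}$, where $\gamma$ is the discount factor. Under a nondegeneracy condition, training towards a nearly deterministic expert cannot avoid the order $1/\sigma$ (Theorem~\ref{t3}).
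\item We show that the minibatch explosion is decided by the behaviour of the reward near discriminator value $0$ (Propositions~\ref{p1} and~\ref{p2}).
\end{itemize}

\section{Evidence from a One-State Problem}\label{s2}
Take one state, scalar actions and the policy $\pi_h=\mathcal N(h,\sigma^2)$. At an expert action $a$, the estimator of \citet{wang} is
\begin{equation}\label{psi}
\hat g=\psi(w)\,\frac{a-h}{\sigma^2},\qquad w=\frac{\pi_h(a)}{\pE(a)},\qquad \psi(w)=\frac w2\log\frac{2w}{1+w}.
\end{equation}
Two experts give opposite behaviour as $\sigma\to0$.
\begin{itemize}
\item Let $\pE=\mathcal N(0,1)$. Almost surely $a\ne h$, so $|a-h|/\sigma^2\to\infty$ and the earlier bound equals one. However, $w$ contains the factor $e^{-(a-h)^2/2\sigma^2}$, so $\hat g\to0$ almost surely. The last step of the earlier proof overlooks this factor.
\item Let $\pE=\mathcal N(h+\sigma,\sigma^2)$. Writing $a=h+\sigma(1+Z)$ with $Z$ standard normal gives $\hat g=\psi(e^{-Z-1/2})(1+Z)/\sigma$. The disparity tends to zero, yet $|\hat g|\to\infty$ almost surely.
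\end{itemize}
Here we read the earlier event in the limit $\Sigma\to0$, as its authors do. If it is required at a fixed $\Sigma$, the event is empty and the bound says nothing. The next section gives a theory that covers both examples.

\section{Gradient Explosion in GAIL: A Two-Sided View}
\subsection{Background and Notation}
\paragraph{Markov decision process (MDP).}
The state space $\mathcal S$ is standard Borel. The action space is $\R^m$, as Gaussian policies require. The initial law is $\mu_0$, the transition kernel is arbitrary, and $H=1/(1-\gamma)$ for a discount $\gamma\in[0,1)$. Let $T$ be independent of the trajectory, with $\Pr(T=t)=(1-\gamma)\gamma^t$. The state and state-action occupancy measures of a policy are the laws of $s_T$ and $(s_T,a_T)$. For the expert, which is any stationary Markov policy $\pE$, we denote them by $\dE$ and $\rE$.

The imitator is $\pi_h(\cdot|s)=\mathcal N(h(s),\Sigma)$, with occupancy measures $d_h$ and $\rho=\rho_h$. The mean $h$ lies in a separable reproducing kernel Hilbert space $\mathcal H$ of $\R^m$-valued functions. Its scalar kernel $\kappa$ is measurable and satisfies $k^2\le\kappa(s,s)\le1$ for some $k>0$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $|\cdot|$ for the Euclidean norm, and set
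\[
\sigma^2=\lambda_{\min}(\Sigma),\quad L=\log(1/\sigma),\quad v=\sqrt{\det\Sigma},\quad
G=\sqrt{H\operatorname{tr}\Sigma^{-1}},\quad z=\Sigma^{-1/2}(a-h(s)).
\]
Finally, $\omega_m$ is the volume of the unit ball of $\R^m$, and $p_R=\Pr(|Z|\ge R)$ for $Z\sim\mathcal N(0,I_m)$.

\paragraph{GAIL.}
Let $w$ be the density with respect to $\rE$ of the absolutely continuous part of $\rho$, so that $w\rE\le\rho$. The optimal discriminator is $D^*=1/(1+w)$, and the policy loss is $J(h)=D_{\rm JS}(\rho_h,\rE)$. Let $Y=\nabla_h\log\rho_h(s,a)\in\mathcal H$ be the score of the occupancy measure, constructed in Supplementary Material~\ref{a0}. The estimator of \citet{wang} is
\begin{equation}\label{est}
\hat g=\frac{\nabla_h\rho}{2\rE}\log\frac{2\rho}{\rho+\rE}=\psi(w)\,Y,\qquad(s,a)\sim\rE .
\end{equation}
The last expression serves as the definition, and every estimator is set to zero where $w=0$. We write $\bar g_n$ for the mean of $n$ independent copies of $\hat g$. Unless marked otherwise, $\Pr$ and $\E$ refer to expert samples. Earlier work is discussed in Supplementary Material~\ref{rel}.

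\subsection{Exploding Gradients of a Single Sample}
\begin{definition}[Discriminator margin]
The margin of an expert pair is $\eta=\min\{w,|w-1|\}$.
\end{definition}
The margin is small exactly when the discriminator is saturated ($D^*\approx1$) or indifferent ($D^*\approx1/2$). It takes the place of policy disparity in our bounds.

\begin{theorem}\label{t1}
For every MDP, expert, $h$ and $\Sigma\succ0$, and all $M,R>0$ and $\delta\in(0,1/2]$,
\begin{align}
\Pr(\|\hat g\|<M,\ \eta\ge\delta)&\le v\,(6M/k)^m\,\delta^{-m-1},\label{lo}\\
\Pr(\|\hat g\|\ge M,\ \eta\le\delta)&\le (7G/M)\,\delta\log^2(7/\delta),\label{up}\\
\Pr(\|\hat g\|\ge M,\ |z|\ge R)&\le (6G/M)\,p_R\log^2(7/p_R).\label{far}
\end{align}
In particular, fix $m,\gamma,k,M$ and $\varepsilon>0$, and let $\Sigma=\sigma^2I\to0$. Uniformly over MDPs, experts and $h$,
\begin{equation}\label{sand}
\Pr\big(\eta\ge\sigma^{\frac m{m+1}-\varepsilon}\big)-o(1)\ \le\ \Pr(\|\hat g\|\ge M)\ \le\ \Pr\big(\eta\ge\sigma^{1+\varepsilon}\big)+o(1).
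\end{equation}
The exponent $m/(m+1)$ cannot be increased, and the exponent $1$ cannot be decreased.
\end{theorem}
\seeproof{a1}

For $\Sigma=\sigma^2I$, Eq.~\eqref{far} shows that disparities above $(\sqrt2+\varepsilon)\sigma\sqrt L$ contribute $o(1)$ to the explosion probability. The first example of Section~\ref{s2} is in fact the general case.

\begin{corollary}\label{c1}
Fix any MDP and any expert. Then $\hat g\to0$ in probability as $\Sigma\to0$, even if $h$ varies deterministically with $\Sigma$.
\end{corollary}
\seeproof{a2}

\citet{wang} also consider imperfect discriminators $\tilde D=\theta/(\theta+w)$, where $\theta=(1+\epsilon_1)/(1-\epsilon_2)>0$ in their notation. The estimator in their Corollary~1 is $\hat g_\theta=\psi_\theta(w)Y$, with
\[
\psi_\theta(w)=w\log\frac w{\theta+w}+\frac{(\theta-1)w}{\theta+w}.
\]
\begin{corollary}\label{c2}
Eqs.~\eqref{lo}--\eqref{far} and Corollary~\ref{c1} hold for $\hat g_\theta$, with $\eta$ replaced by $w$ and with numerical factors depending on $\theta$. Moreover, for a constant $C=C(\theta,M,k,m)$,
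\[
\Pr(\|\hat g_\theta\|\ge M)\ge1-\mathrm{TV}(\rho,\rE)-Cv^{1/(m+2)}.
\]
\end{corollary}
\seeproof{a2}

This lower bound grows as the imitator approaches the expert in total variation.

\subsection{Exploding Gradients of a Minibatch}
Corollary~\ref{c1} does not make a fixed expert safe, because a batch may contain a rare action close to $h(s)$. From here to the end of the main text, $\Sigma=\sigma^2I$.

\begin{assumption}\label{as}
The MDP, the expert and $h$ do not depend on $\sigma$. The expert has a jointly measurable, bounded action density $\pE(a|s)$, which for each $s$ is continuous at $a=h(s)$. The function $q(s)=\pE(h(s)|s)$ satisfies $\E_{\mu_0}q>0$.
\end{assumption}

The dynamics may still be deterministic or discontinuous. Let $u$ be the density with respect to $\dE$ of the absolutely continuous part of $d_h$, and let $\zeta=L^{-1}\log^+(1/u)\in[0,\infty]$. For $\alpha\in\R$ define
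\[
K_\sigma(\alpha)=2^{m/2}\omega_m\,\E_{\dE}\big[q\,(1-\alpha-\zeta)_+^{m/2}\big].
\]

\begin{theorem}\label{t2}
Let Assumption~\ref{as} hold, let $\sigma\to0$ and $n=n(\sigma)$, and put $\Lambda=n\sigma^mL^{m/2}$.
\begin{enumerate}
\item[(i)] If $\Lambda\to0$, then $\bar g_n\to0$ in probability.
\item[(ii)] If $\Lambda\to\lambda\in(0,\infty)$, then for all $M>0$ and $\alpha\in\R$,
\[
\Pr(\|\bar g_n\|\ge M\sigma^{-\alpha})=1-e^{-\lambda K_\sigma(\alpha)}+o(1).
\]
For $\alpha<1$, the ratio $K_\sigma(\alpha)/\big(\omega_m(2-2\alpha)^{m/2}\big)$ lies between $(1-\gamma)\E_{\mu_0}q-o(1)$ and $\E_{\dE}q$. It converges to $\E_{\dE}q$ if $\dE$ is absolutely continuous with respect to $\mu_0$.
\item[(iii)] If $\Lambda\to\infty$ and $n\sigma^{m+2}\to0$, then $\|\bar g_n\|\to\infty$ in probability. Moreover, for small $\sigma$ and all $n$ and $t>0$,
\begin{equation}\label{rate}
\Pr(\|\bar g_n\|\le t)\le C\big((n\sigma^m)^{-1/2}+t\,(n\sigma^{m+2})^{1/2}\big).
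\end{equation}
\item[(iv)] Suppose that $m\ge2$ and that the coverage condition $\rho\le U\sigma^{-m}\rE$ holds for a constant $U$ and small $\sigma$. Then $\E\|\bar g_n\|^2\le C/(n\sigma^{m+2})+o(1)$, and
\[
\|\bar g_n\|\to\infty\text{ in probability}\iff n\sigma^mL^{m/2}\to\infty\ \text{ and }\ n\sigma^{m+2}\to0 .
\]
\end{enumerate}
The constants $C$ do not depend on $\sigma$, $n$ or $t$.
\end{theorem}
\seeproof{a3}

\begin{remark}
Let $m\ge2$, let $\mathcal S$ be finite, let $\mu_0$ have full support, and let the expert be Gaussian with fixed nondegenerate covariance. Then all the hypotheses above hold, whatever the dynamics. At the lower edge, the probability of explosion converges to
\[
1-\exp\big(-\lambda\,2^{m/2}\omega_m\,\E_{\dE}[\pE(h(s)|s)]\big).
\]
For $\sigma^{-m}\ll n\ll\sigma^{-m-2}$, the norm $\|\bar g_n\|$ has exact order $(n\sigma^{m+2})^{-1/2}$ in probability.
\end{remark}

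\subsection{Exploding True Gradients}
Under Assumption~\ref{as}, the proof of Theorem~\ref{t2} gives $\|\nabla J\|\le\sigma^{m-1-o(1)}$. So for $m\ge2$ the explosion above is sampling noise. If the expert is also nearly deterministic, the true gradient explodes, and no accurate estimator can avoid this.

\begin{theorem}\label{t3}
There is an absolute constant $c>0$ with the following properties.
\begin{enumerate}
\item[(i)] For every MDP, expert and $h$, we have $\|\nabla J(h)\|\le\sqrt{H/2}\,/\sigma$. For all $m,\gamma,\sigma$, there is an instance with $\|\nabla J(h)\|\ge c\sqrt H/\sigma$.
\item[(ii)] In any MDP, let $\pE=\pi_{\hE}$ with $\hE\in\mathcal H$. Suppose that $\E_{\mu_0}|f(s)|^2\ge\lambda_0^2\|f\|^2$ for some $\lambda_0>0$ and all $f\in\mathcal H$, and let $\|h_0-\hE\|\ge\sigma$. Then every continuous path from $h_0$ that converges to $\hE$ contains a point $h$ with
\[
\|\nabla J(h)\|\ge c\lambda_0^3H^{-5/2}/\sigma .
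\]
The same is true of every gradient descent sequence from $h_0$, with any constant step size, that converges to $\hE$ without landing on it exactly.
\end{enumerate}
\end{theorem}
\seeproof{a4}

A suitable $\lambda_0$ exists whenever $\mathcal S$ is finite and $\mu_0$ has full support, since $\mathcal H$ is then finite-dimensional.

\subsection{Relieving Exploding Gradients through the Reward}
A reward $r(D)$ gives the importance-sampled policy gradient $\hat g_r=-w\,r(D^*)\,Y$. The estimator $\hat g$ corresponds to $r(D)=-\frac12\log(2-2D)$.

\begin{definition}[Order of a reward]
A measurable, locally bounded $r:(0,1)\to\R$ has order $\beta\in\R$ if $|r(D)|=D^{\beta+o(1)}$ as $D\to0$ and $|r(D)|=O(\log\frac1{1-D})$ as $D\to1$.
\end{definition}

\begin{proposition}\label{p1}
Let Assumption~\ref{as} hold, let $m\ge2$, and let $r$ have order $\beta$. If $\beta>1/m$, then $\E\|\hat g_r\|\to0$, so no batch size explodes. If $\beta<1/m$, the mean of $n=\sigma^{-\nu+o(1)}$ independent copies of $\hat g_r$ diverges in probability whenever $m<\nu<m+2-2m\beta$.
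\end{proposition}
\seeproof{b}

The eight rewards tabulated by \citet{wang} have the following orders.
\begin{center}\small
\begin{tabular}{c|cccccccc}
$r$&$-\log(1-D)$&$\log\frac D{1-D}$&$\log D$&$D$&$e^D$&$-1/D$&$D^2$&$\sqrt D$\\\hline
$\beta$&$1$&$0$&$0$&$1$&$0$&$-1$&$2$&$1/2$
\end{tabular}
\end{center}
The reward of $\hat g$ has order $0$. Clipping or discarding the terms with $D^*$ near $1$ leaves the order unchanged, so it does not remove the explosion. Subtracting the constant baseline $r(0+)$ raises the order to $1$ and does remove it.

\begin{proposition}\label{p2}
For every MDP and expert, the estimator $\tilde g=-\frac12w\log(1+1/w)\,Y$ satisfies $\E\tilde g=\nabla J$ and $\E\|\tilde g\|^2\le mH/(4\sigma^2)$. For fixed $m$, this is the optimal worst-case order among unbiased estimators. Under Assumption~\ref{as}, $\E\|\tilde g\|\le\sigma^{m-1-o(1)}$.
\end{proposition}
\seeproof{b}

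\section{Conclusion}
In the Gaussian model of DE-GAIL, gradient explosion is governed by the discriminator margin and the batch size. Against a fixed regular expert, it occurs in a window of batch sizes, and for $m\ge2$ a baseline removes it. Against a nearly deterministic expert, it is a property of the loss itself. These results concern exact density ratios and independent expert samples. They do not dispute the experiments of \citet{wang}, whose learned critics and retrained discriminators, including those of their CREDO method, lie outside this model. We leave open the upper edge of the window when $m=1$ or coverage fails, and the boundary order $\beta=1/m$.

\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Analysis of Exploding Gradients}
\subsection{The Score of the Occupancy Measure}\label{a0}
Write $\E_h$ for expectation over $T$ and a trajectory of $\pi_h$. The noises $z_t=\Sigma^{-1/2}(a_t-h(s_t))$ are standard normal and independent of the past. Define
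\[
W_t=\sum_{j=0}^t\kappa(s_j,\cdot)\Sigma^{-1/2}z_j,\qquad Y(s,a)=\E_h[W_T\mid s_T=s,\ a_T=a].
\]
Lemma~\ref{l2} confirms that $Y$ is the derivative of $\log\rho_h$. With $W_{-1}=0$ and $b(s)=\E_h[W_{T-1}\mid s_T=s]$, the independence of $z_T$ from $(s_T,W_{T-1})$ gives
\begin{equation}\label{dec}
Y(s,a)=b(s)+\kappa(s,\cdot)\Sigma^{-1/2}z .
\end{equation}
We fix a version of $b$ and use \eqref{dec} for all $(s,a)$. We also use the geometric moment bound
\begin{equation}\label{geo}
\E_h(T+1)^j\le\E_h[(T+1)\cdots(T+j)]=j!\,H^j .
\end{equation}

\begin{lemma}\label{l1}
\begin{enumerate}
\item[(a)] $\E_\rho Y=0$ and $\E_\rho\|Y\|^2\le G^2$. For $f\in\mathcal H$,
\[
\E_{d_h}[f(s)^\top\Sigma^{-1}f(s)]\le\E_\rho\langle Y,f\rangle^2\le H\|f\|^2/\sigma^2 .
\]
\item[(b)] $\E_\rho e^{\|Y\|/(4G)}\le3$ and $\E_{d_h}e^{\|b\|/(4G)}\le3$.
\item[(c)] For each $s$, the condition $\|Y\|\le t$ confines $\Sigma^{-1/2}z$ to a ball of radius $t/k$. Hence $\rho(\|Y\|\le t)\le v(t/k)^m$.
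\end{enumerate}
\end{lemma}
\begin{proof}
(a) The process $W_t$ is a centred martingale. Orthogonality of its increments, $|f(s)|\le\|f\|$ and Jensen's inequality give the upper bounds. The lower bound follows from \eqref{dec}, since $z$ is centred given $s$.

(b) Let $V=\operatorname{tr}\Sigma^{-1}$ and $p=2j$. Each increment is $Az_t$, where the linear map $A$ is determined by the past and has squared Hilbert--Schmidt norm at most $V$. Replace $z_t$ by a Brownian motion at time $\tau\in[0,1]$, and let $\phi(\tau)$ be the $p$th moment of the norm of the resulting sum. The Hessian of $\|x\|^p$ has norm at most $p(p-1)\|x\|^{p-2}$. So It\^o's formula and H\"older's inequality give $\phi'\le\frac12p(p-1)V\phi^{1-2/p}$, and $\phi^{2/p}$ grows by at most $(p-1)V$ per step. With \eqref{geo}, this yields $\E_h\|W_T\|^{2j}\le(2j^2G^2)^j$. Since $(2j)!\ge(2j/e)^{2j}$,
\[
\E_he^{\|W_T\|/(4G)}\le2\,\E_h\cosh\frac{\|W_T\|}{4G}\le2\sum_{j\ge0}(e^2/32)^j<3 .
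\]
Both $Y$ and $b=\E_h[W_T\mid s_T]$ inherit this bound by Jensen's inequality.

(c) Projecting \eqref{dec} onto the subspace $\kappa(s,\cdot)\R^m$ gives $\|Y\|\ge k|b_0(s)+\Sigma^{-1/2}z|$ for some $b_0(s)\in\R^m$. Under $\rho$ and given $s$, the vector $\Sigma^{-1/2}z$ has density at most $v(2\pi)^{-m/2}$. Finally, $\omega_m\le(2\pi)^{m/2}$.
\end{proof}

\begin{lemma}\label{l2}
Let $f\in\mathcal H$ and $\epsilon=\sqrt H\|f\|/\sigma\le1/16$. The density $\ell_f$ of $\rho_{h+f}$ with respect to $\rho$ satisfies
\begin{equation}\label{lr}
\|\ell_f-1\|_{L^4(\rho)}\le C\epsilon,\qquad\|\ell_f-1-\langle Y,f\rangle\|_{L^2(\rho)}\le C\epsilon^2,
\end{equation}
where $C$ is absolute. Let $\ell$ be the density with respect to $\rho$ of the absolutely continuous part of $\rE$. Then $\E_\rho\log^2\frac2{1+\ell}\le2$, and $J$ is Fr\'echet differentiable with
\begin{equation}\label{grad}
\nabla J=\tfrac12\E_\rho\Big[Y\log\frac2{1+\ell}\Big]=-\tfrac12\E\big[w\log(1+1/w)\,Y\big].
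\end{equation}
\end{lemma}
\begin{proof}
Assume $f\ne0$. The likelihood ratio of the trajectories up to time $T$ is $e^A$, where
\[
A=N-Q/2,\qquad N=\langle W_T,f\rangle,\qquad Q=\sum_{t\le T}f(s_t)^\top\Sigma^{-1}f(s_t)\le\epsilon^2(T+1)/H .
\]
The increments of $N$ are conditionally Gaussian with variance at most $\epsilon^2/H$. So $\E_he^{\pm N/\epsilon}$ and $\E_he^{Q/(2\epsilon^2)}$ are at most $\E_he^{(T+1)/(2H)}$, which is at most $2$ by \eqref{geo}. Cauchy--Schwarz gives $\E_he^{|A|/(2\epsilon)}\le\sqrt8$. As $4\le1/(4\epsilon)$, it follows that $\E_h[A^4e^{4|A|}]\le C\epsilon^4$. Now use $|e^A-1|\le|A|e^{|A|}$ and $|e^A-1-N|\le A^2e^{|A|}+Q/2$, and condition on $(s_T,a_T)$. This proves \eqref{lr}.

The function $x\mapsto\log\frac{1+x^2}2$ is $1$-Lipschitz. Hence $\E_\rho\log^2\frac2{1+\ell}\le\E_\rho(\sqrt\ell-1)^2\le2$. Up to a constant independent of $f$, we have $J(h+f)=\E_\rho F(\ell_f)$, where
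\[
F(x)=\frac x2\log\frac{2x}{x+\ell}+\frac\ell2\log\frac{2\ell}{x+\ell},\qquad F'(1)=\frac12\log\frac2{1+\ell},\qquad0\le F''(x)\le\frac1{2x}.
\]
The first-order Taylor remainder at $1$ therefore lies between $0$ and $\frac12(x\log x-x+1)\le\frac12(x-1)^2$. With \eqref{lr}, this gives the first formula in \eqref{grad}. For the second, remove $\log2$ using $\E_\rho Y=0$. The remaining integrand vanishes where $\ell=0$, and on $\{\ell>0\}$ we have $\rho=w\rE$ and $\ell=1/w$.
\end{proof}

\begin{lemma}\label{l3}
Put $\bar\psi(w)=w\log(e+1/w)$. If a set $B$ satisfies $\E[w\one_B]\le\epsilon$ with $\epsilon\in(0,1]$, then
\[
\E[\bar\psi(w)\|Y\|\one_B]\le12\,G\,\epsilon\log^2(7/\epsilon).
\]
\end{lemma}
\begin{proof}
Let $\rho'=w\rE\le\rho$ and $X=\max\{\log(e+1/w),\|Y\|/(4G)\}$. Lemma~\ref{l1}(b) gives $\int e^X\,\mathrm d\rho'\le e+1+3<7$. With $x_0=\log(7/\epsilon)\ge\log7$,
\[
\int_BX^2\,\mathrm d\rho'\le\int_0^\infty2x\min\{\epsilon,7e^{-x}\}\,\mathrm dx=\epsilon(x_0^2+2x_0+2)\le3\epsilon x_0^2 .
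\]
The expectation in the lemma is at most $4G$ times the left side.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{a1}
\paragraph{Lower bound.}
From $\log x\ge1-1/x$ we get $|\psi(w)|\ge\frac{w(1-w)}{2(1+w)}$ for $w\le1$, and $\psi(w)\ge(w-1)/4$ for $w\ge1$. Thus $|\psi(w)|\ge\eta/6$. On the event in \eqref{lo}, we have $w\ge\delta$ and $\|Y\|\le6M/\delta$. Its probability is therefore at most $\delta^{-1}\rho(\|Y\|\le6M/\delta)$, and Lemma~\ref{l1}(c) gives \eqref{lo}.

\paragraph{Upper bounds.}
We have $|\psi|\le\bar\psi/2$. Lemma~\ref{l3} applies to $\{w\le\delta\}$ with $\epsilon=\delta$, and to $\{|z|\ge R\}$ with $\epsilon=p_R$. On $\{|w-1|\le\delta\}$ we have $|\psi(w)|\le w\delta/2$, so this set contributes at most $G\delta/2$ to $\E\|\hat g\|$. Markov's inequality gives \eqref{up} and \eqref{far}. For $\Sigma=\sigma^2I$, substituting $v=\sigma^m$ and $G=\sqrt{mH}/\sigma$ gives \eqref{sand} for small $\varepsilon$, and hence for all $\varepsilon$.

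\paragraph{Optimality.}
Take one state and $\kappa=1$, so that $Y=z/\sigma$. Let $\tau=\sigma^\beta$ with $\beta>0$, and let $Z\sim\mathcal N(0,I)$. Below, $o(1)$ denotes convergence to zero in probability.

For the expert $\mathcal N(h,\tau^2\sigma^2I)$, we have $z=\tau Z$ and $w=\tau^me^{(1-\tau^2)|Z|^2/2}$. Hence $\eta=\sigma^{m\beta+o(1)}$ and $\|\hat g\|=\sigma^{(m+1)\beta-1+o(1)}$. The estimator vanishes for every $\beta>1/(m+1)$, so $m/(m+1)$ cannot be increased.

For the expert $\mathcal N(h+\tau\sigma e_1,\sigma^2I)$, we have $z=Z+\tau e_1$ and $w=e^{-\tau Z_1-\tau^2/2}$. Hence $\eta=\sigma^{\beta+o(1)}$ and $\|\hat g\|=\sigma^{\beta-1+o(1)}$. The estimator diverges for every $\beta<1$, so $1$ cannot be decreased.\qed

\subsection{Proofs of Corollaries~\ref{c1} and~\ref{c2}}\label{a2}
\begin{proof}[Proof of Corollary~\ref{c1}]
We show that
\begin{equation}\label{van}
w\to0\quad\text{and}\quad\bar\psi(w)\|Y\|\to0\quad\text{in probability}.
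\end{equation}
Let $R^2=8L$, so that $p_R\le2^{m/2}e^{-R^2/4}=2^{m/2}\sigma^2$. Since $G\le\sqrt{mH}/\sigma$, Lemma~\ref{l3} and $\E[w\one_{|z|\ge R}]\le p_R$ show that both quantities tend to zero in mean on $\{|z|\ge R\}$. It remains to prove that $\Pr(B\cap\{w>0\})\to0$ for $B=\{|z|<R\}$.

Split $\rE=\rho_a+\rho_s$ into its absolutely continuous and singular parts with respect to $\dE\otimes\mathrm{Leb}$. These parts do not depend on $\Sigma$ or $h$. Once $\Sigma\preceq I$, we have $(\dE\otimes\mathrm{Leb})(B)=\omega_mR^mv\le\omega_mR^m\sigma\to0$. Hence $\rho_a(B)\to0$.

Choose a set $\mathcal S_0$ of full $\dE$-measure on which $d_h$ is absolutely continuous with respect to $\dE$. On $\mathcal S_0\times\R^m$, the measure $\rho$ is absolutely continuous with respect to $\dE\otimes\mathrm{Leb}$. So $\rho_s\perp\rho$, and $w=0$ holds $\rho_s$-almost everywhere.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
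Since $\log\frac w{\theta+w}\le-\frac\theta{\theta+w}$, we have $\psi_\theta(w)\le-\frac w{\theta+w}$. Therefore
\[
\frac{\min\{w,1\}}{1+\theta}\le|\psi_\theta(w)|\le C_\theta\bar\psi(w).
\]
The upper estimate, Lemma~\ref{l3} and \eqref{van} give \eqref{up}, \eqref{far} and Corollary~\ref{c1}. As in Section~\ref{a1}, the lower estimate gives, for $\delta\le1$,
\[
\Pr(\|\hat g_\theta\|<M,\ w\ge\delta)\le v\big((1+\theta)M/k\big)^m\delta^{-m-1}.
\]
Finally, $1-\mathrm{TV}(\rho,\rE)=\E\min\{w,1\}\le\delta+\Pr(w\ge\delta)$. Take $\delta=v^{1/(m+2)}$ if $v\le1$. Otherwise the claim is trivial.
\end{proof}

\subsection{Proof of Theorem~\ref{t2}}\label{a3}
Assumption~\ref{as} is in force throughout this subsection, and constants may depend on the instance. Both $d_h$ and $\dE$ dominate $(1-\gamma)\mu_0$. Let $u_0$ be the density of $(1-\gamma)\mu_0$ with respect to $\dE$. It does not depend on $\sigma$, and
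\begin{equation}\label{u0}
u_0\le\min\{u,1\}\quad\dE\text{-a.e.},\qquad\E_{\dE}[qu_0]=(1-\gamma)\E_{\mu_0}q>0 .
\end{equation}
In particular, $\zeta\le L^{-1}\log(1/u_0)\to0$ on $\{u_0>0\}$. This set has full $\dE$-measure if $\dE$ is absolutely continuous with respect to $\mu_0$. Bounded convergence now proves the claims about $K_\sigma$ in (ii).

The main step is the exact tail of a single sample.

\begin{lemma}\label{l4}
If $t=\sigma^{-m-\alpha+o(1)}$ with $\alpha\in\R$, then
\begin{gather}
\Pr(\|\hat g\|\ge t)=\sigma^mL^{m/2}\big(K_\sigma(\alpha)+o(1)\big),\label{tail}\\
\sup_{t'\ge t}\Pr(t'\le\|\hat g\|\le2t')=o(\sigma^mL^{m/2}).\label{shell}
\end{gather}
\end{lemma}
\begin{proof}
Write $a=h(s)+\sigma\sqrt{2L}\,x$. Wherever $\pE(a|s)>0$, we may take
\begin{equation}\label{w}
w=\frac{u(s)\,\pi_h(a|s)}{\pE(a|s)}=\frac{u(s)\,\sigma^{|x|^2-m}}{(2\pi)^{m/2}\,\pE(a|s)} .
\end{equation}
Fix $R>0$ with $R^2>1-\alpha$. Since $p_{R\sqrt{2L}}=\sigma^{R^2+o(1)}$, Eq.~\eqref{far} gives
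\[
\Pr(\|\hat g\|\ge t,\ |x|\ge R)\le\sigma^{m+R^2-1+\alpha+o(1)}=o(\sigma^m).
\]
On $\mathcal S\times\{|x|<R\}$, the measure $\sigma^{-m}(2L)^{-m/2}\rE$ equals $\pE(a|s)\,\dE(\mathrm ds)\,\mathrm dx$. By bounded convergence, it tends in total variation to the finite measure $\mu=q(s)\,\dE(\mathrm ds)\,\mathrm dx$. So it suffices to compute $\mu(\|\hat g\|\ge t)$.

We discard four sets, each of $\mu$-measure $o(1)$.
\begin{enumerate}
\item The set where $q<1/L$ or $\pE(a|s)\notin[q/2,2q]$. This is small by bounded convergence.
\item The set where $ue^{\|b\|/(4G)}>L$. This is small by Markov's inequality, since Lemma~\ref{l1}(b) gives $\E_{\dE}[ue^{\|b\|/(4G)}]\le3$.
\item The set where $\|Y\|<1/\sigma$. By Lemma~\ref{l1}(c), each of its $x$-sections lies in a ball of radius $1/(k\sqrt{2L})$.
\item The set, outside the first, where $w\in[1/2,2]$. For each $s$, Eq.~\eqref{w} confines $|x|^2$ to an interval of length $(\log16)/L$.
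\end{enumerate}
Consider the remaining points. If $u=0$, then $\hat g=0$ and $\zeta=\infty$. If $u>0$, then $u\le L$ and $\|b\|\le4G\log(L/u)$, so uniformly
\begin{gather*}
\log w=L(m-|x|^2-\zeta)+O(\log L),\\
1\le\sigma\|Y\|\le CL(1+\zeta),\qquad c\le|\psi(w)|/w\le CL(1+\zeta).
\end{gather*}
Combining these estimates gives, again uniformly,
\[
L^{-1}\log\|\hat g\|=m+1-|x|^2-\zeta+o(1)(1+\zeta).
\]
Up to the discarded sets, the $x$-section of $\{\|\hat g\|\ge t\}$ thus lies between the two balls $\{|x|^2\le1-\alpha-\zeta\mp o(1)(1+\zeta)\}$. Both have volume $\omega_m(1-\alpha-\zeta)_+^{m/2}+o(1)$. The error is uniform in $\zeta$, because both balls are empty once $\zeta$ exceeds a constant. Integrating against $q\,\dE$ proves \eqref{tail}.

For \eqref{shell}, take any sequence $t'\ge t$, and pass to a subsequence on which $L^{-1}\log t'$ converges in $(-\infty,\infty]$. If the limit is finite, subtract \eqref{tail} at $3t'$ from \eqref{tail} at $t'$. Otherwise $t'\ge\sigma^{-m-1}$ eventually, and we use $K_\sigma(1)=0$.
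\end{proof}

\begin{lemma}\label{l5}
There are $c,C>0$ such that, for small $\sigma$,
\[
\Pr\big(c\sigma^{-m}\le w\le C\sigma^{-m},\ \|Y\|\ge k/(2\sigma)\big)\ge c\sigma^m .
\]
Moreover, $\E[w^p\|Y\|]\le\sigma^{m(1-p)-1+o(1)}$ for each $p\in(0,1)$.
\end{lemma}
\begin{proof}
Let $A$ be the set of states for which $u_0(s)\ge c_1$ and $\pE(a|s)\ge c_1$ for almost all $a$ with $|a-h(s)|\le c_1$. By \eqref{u0} and continuity, $\dE(A)>0$ for some $c_1>0$. Remove from $A$ the states with $u>2/\dE(A)$. As $\E_{\dE}u\le1$, at least half its measure remains. For the remaining states and almost all $|z|\le1$, Eq.~\eqref{w} bounds $\sigma^mw$ above and below by positive constants. By Lemma~\ref{l1}(c), $\|Y\|\ge k/(2\sigma)$ outside a $z$-ball of radius $1/2$. The event therefore has probability at least $\frac12\dE(A)c_1\omega_m(1-2^{-m})\sigma^m$.

For any set $B$, H\"older's inequality gives
\[
\E[w^p\|Y\|\one_B]\le\big(\E_\rho[\|Y\|^{1/p}\one_B]\big)^p\Pr(B)^{1-p}.
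\]
For $B=\{|z|<L\}$, this is at most $C_pG(\sigma L)^{m(1-p)}$, by Lemma~\ref{l1}(b) and the boundedness of $\pE$. For the complement, Cauchy--Schwarz bounds it by $C_pG\,\rho(|z|\ge L)^{p/2}$, which is smaller than every power of $\sigma$.
\end{proof}

The next lemma is a dimension-free form of the Kolmogorov--Rogozin inequality. Its proof follows the characteristic function method of \citet{esseen}.

\begin{lemma}\label{l6}
Let $X_1,X_2,\dots$ be i.i.d.\ in a separable Hilbert space, let $R,t>0$, and suppose that $p=\Pr(\|X_1-X_2\|>R)>0$. Then
\[
\Pr(\|X_1+\dots+X_n\|\le t)\le4(1+t/R)/\sqrt{np}.
\]
\end{lemma}
\begin{proof}
By taking increasing finite-dimensional projections, we may assume the dimension is finite. Let $\Gamma$ be a standard Gaussian vector, and let $\phi$ be the characteristic function of $X_1$. Since
\[
\one_{\|x\|\le t}\le e^{1/2}e^{-\|x\|^2/(2t^2)}=e^{1/2}\,\E e^{i\langle\Gamma,x\rangle/t},
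\]
the probability is at most $e^{1/2}\E|\phi(\Gamma/t)|^n$. Let $\Delta$ be independent of $\Gamma$, with the law of $X_1-X_2$ conditioned on having norm above $R$. From $|\phi|\le e^{-(1-|\phi|^2)/2}$ and Jensen's inequality,
\[
\E|\phi(\Gamma/t)|^n\le\E\exp\Big(-\frac{np}2\big(1-\cos(\langle\Gamma,\Delta\rangle/t)\big)\Big).
\]
Given $\Delta$, the angle is a centred Gaussian with standard deviation above $R/t$. By unimodality, its density modulo $2\pi$ is at most $\frac1{2\pi}+\frac t{R\sqrt{2\pi}}$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, the exponential has integral at most $\pi^{3/2}/\sqrt{np}$ over one period. Multiplying these bounds proves the lemma.
\end{proof}

When applying Lemma~\ref{l6}, we use $p\ge\Pr(\|X_1\|\ge3R)\Pr(\|X_1\|\le R)$.

\paragraph{Part (i).}
Eq.~\eqref{tail} with $\alpha=-m$ gives $\Pr(\|\bar g_n\|\ge M)\le n\Pr(\|\hat g\|\ge M)=O(\Lambda)$ for each $M>0$.

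\paragraph{Part (ii).}
Put $M'=M\sigma^{-\alpha}$, and let $\hat g_1,\dots,\hat g_n$ be the terms of the batch. Here $n=\sigma^{-m+o(1)}$. For both $t=nM'/L$ and $t=2nM'$, Eq.~\eqref{tail} gives
\begin{equation}\label{max}
\Pr\big(\max_i\|\hat g_i\|\ge t\big)=1-e^{-\lambda K_\sigma(\alpha)}+o(1).
\end{equation}
By \eqref{tail} with $\alpha-m$ in place of $\alpha$, the expected number of terms of norm at least $M'/2$ is $O(1)$. With probability $1-o(1)$ there are at most $L/2$ of them. If in addition no term reaches $nM'/L$, then $\|\bar g_n\|<M'$. With \eqref{max}, this proves the upper bound.

For the lower bound we exclude cancellation. Suppose that $\|\hat g_i\|\ge2nM'$ and $\|\bar g_n\|<M'$. Then $\|\hat g_i\|\in[t',2t']$, where
\[
t'=\max\Big\{2nM',\ \Big\|\sum_{j\ne i}\hat g_j\Big\|-nM'\Big\}
\]
is independent of $\hat g_i$. By \eqref{shell} and a union bound over $i$, this has probability $o(\Lambda)=o(1)$. Now apply \eqref{max} with $t=2nM'$.

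\paragraph{Part (iii).}
Lemma~\ref{l5} gives $\Pr(\|\hat g\|\ge3R)\ge c\sigma^m$ for $R=c'\sigma^{-m-1}$ and a small constant $c'$. Corollary~\ref{c1} gives $\Pr(\|\hat g\|\le R)\to1$. Lemma~\ref{l6}, with $nt$ in place of $t$, then yields \eqref{rate}. This proves divergence along any subsequence with $n>\sigma^{-m-1/4}$ and $n\sigma^{m+2}\to0$.

Along a subsequence with $n\le\sigma^{-m-1/4}$, take $R=\sigma^{-m-1/2}$ instead. Since $\liminf K_\sigma(1/2)>0$, Eq.~\eqref{tail} gives $np\ge c\Lambda$. For fixed $M$ we eventually have $nM\le R$, so Lemma~\ref{l6} gives $\Pr(\|\bar g_n\|\le M)\le8/\sqrt{c\Lambda}\to0$.

\paragraph{Part (iv).}
For every $p\in(0,1)$ we have $w\log(1+1/w)\le C_pw^p$. So \eqref{grad} and Lemma~\ref{l5} give, for every $m$ and without using coverage,
\begin{equation}\label{small}
\|\nabla J\|\le\tfrac12\E[w\log(1+1/w)\|Y\|]\le\sigma^{m-1-o(1)}.
\end{equation}
Under coverage, $w\rE=\rho$. Hence $\E[wY]=0$, and $\E\hat g=\nabla J$ by \eqref{grad}. Since $\psi(w)^2\le w+w^2$, we also have $\E\|\hat g\|^2\le(1+U\sigma^{-m})G^2$. For $m\ge2$ this yields
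\[
\E\|\bar g_n\|^2\le\|\nabla J\|^2+\E\|\hat g\|^2/n\le o(1)+C/(n\sigma^{m+2}).
\]
Divergence in probability therefore fails if $n\sigma^{m+2}\not\to0$. By (i) and (ii) applied along a subsequence, it also fails if $\Lambda\not\to\infty$. Part (iii) gives the converse.\qed

\subsection{Proof of Theorem~\ref{t3}}\label{a4}
By Cauchy--Schwarz and Lemmas~\ref{l1}(a) and~\ref{l2}, $|\langle\nabla J,f\rangle|\le\sqrt{H/2}\,\|f\|/\sigma$ for all $f$. This is the upper bound in (i).

For the lower bounds, let $\pE=\pi_{\hE}$ and $f=\hE-h$. Put $\epsilon=\sqrt H\|f\|/\sigma$ and $y=\|\langle Y,f\rangle\|_{L^2(\rho)}$, and suppose $\epsilon\le1/16$. Then $\ell=\ell_f$. For all $\ell\ge0$, Taylor's theorem gives $\big|\log\frac2{1+\ell}+\frac{\ell-1}2\big|\le\frac12(\ell-1)^2$. By \eqref{lr}, the function $\log\frac2{1+\ell}$ is thus within $C\epsilon^2$ of $-\frac12\langle Y,f\rangle$ in $L^2(\rho)$. Eq.~\eqref{grad} then gives $-\langle\nabla J,f\rangle\ge y^2/4-C_0\epsilon^2y$ with $C_0$ absolute. Setting $c_0=\min\{1/16,1/(8C_0)\}$, we obtain
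\begin{equation}\label{key}
\|\nabla J(h)\|\,\|f\|\ge y^2/8\qquad\text{whenever }\epsilon\le c_0\text{ and }\epsilon^2\le c_0y .
\end{equation}

\paragraph{The instance in (i).}
Take $\mathcal S=\R^m$, $s_0=0$, $s_{t+1}=s_t+a_t$, $\kappa\equiv1$ and $h=0$. Then $W_T=(s_T+a_T)/\sigma^2$, so $Y=W_T$ and $y=\epsilon$. Choose $\hE$ so that $\epsilon=c_0$. Eq.~\eqref{key} gives $\|\nabla J\|\ge c_0\sqrt H/(8\sigma)$.

\paragraph{Part (ii).}
Note that $\lambda_0\le1$. Since $d_h\ge\mu_0/H$, Lemma~\ref{l1}(a) gives $y\ge\lambda_0\epsilon/H$. So \eqref{key} applies when $\epsilon\le c_0\lambda_0/H$. With $R=c_0\lambda_0H^{-3/2}\sigma<\sigma$ and $\chi=\lambda_0^2/(8H\sigma^2)$, it gives
\begin{equation}\label{ball}
\|\nabla J(h)\|\ge\chi\|h-\hE\|\qquad\text{whenever }\|h-\hE\|\le R .
\end{equation}
A continuous path to $\hE$ meets the sphere of radius $R$, where the gradient has norm at least $\chi R$.

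Now consider $h_{j+1}=h_j-\tau\nabla J(h_j)$ with $\tau>0$. Suppose $\tau\chi\ge2$. Then \eqref{ball} gives $\|h_{j+1}-\hE\|\ge(\tau\chi-1)\|h_j-\hE\|\ge\|h_j-\hE\|$ whenever $h_j$ is in the ball. The sequence could then converge to $\hE$ only by landing on it. Hence $\tau\chi<2$.

Let $h_{j+1}$ be the first iterate within $R/2$ of $\hE$. If $\|h_j-\hE\|\le R$, then \eqref{ball} gives $\|\nabla J(h_j)\|\ge\chi R/2$. Otherwise the step has length at least $R/2$, so $\|\nabla J(h_j)\|\ge R/(2\tau)>\chi R/4$. Since $\chi R/4=c_0\lambda_0^3H^{-5/2}/(32\sigma)$, the theorem holds with $c=c_0/32$.\qed

\section{Analysis of Reward Modification}\label{b}
\subsection{Proof of Proposition~\ref{p1}}
The weight $w|r(1/(1+w))|$ is locally bounded. It is at most $C\bar\psi(w)$ for $w\le1$, and it equals $w^{1-\beta+o(1)}$ as $w\to\infty$.

If $\beta>1/m$, choose $p$ with $\max\{1-\beta,0\}<p<1-1/m$. The weight is at most $Cw^p$ for all $w$, so $\E\|\hat g_r\|\to0$ by Lemma~\ref{l5}. The triangle inequality passes this bound to every batch mean.

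If $\beta<1/m$, Lemma~\ref{l5} gives $\Pr(\|\hat g_r\|\ge3R)\ge c\sigma^m$ for some $R=\sigma^{-m(1-\beta)-1+o(1)}$. Here $R\to\infty$, while $\hat g_r\to0$ in probability by \eqref{van}. By Lemma~\ref{l6}, for fixed $M$ the batch mean has norm at most $M$ with probability at most
\[
\frac{C(1+nM/R)}{\sqrt{n\sigma^m}}=\sigma^{(\nu-m)/2+o(1)}+\sigma^{(m+2-2m\beta-\nu)/2+o(1)},
\]
which tends to zero.\qed

\subsection{Proof of Proposition~\ref{p2}}
Unbiasedness is \eqref{grad}. Since $\log(1+x)\le\sqrt x$, we have $\E\|\tilde g\|^2\le\frac14\E[w\|Y\|^2]\le G^2/4$. On the instance of Theorem~\ref{t3}(i), every unbiased estimator has second moment at least $\|\nabla J\|^2\ge c^2H/\sigma^2$. The last claim is \eqref{small}.\qed

\section{Related Works}\label{rel}
The policy model, the estimators $\hat g$ and $\hat g_\theta$, and the question of their explosion probability are due to \citet{wang}. Later, \citet{luo} studied the instability of GAIL through the equilibria of its training dynamics, which is a different question from the size of the gradient in the deterministic limit. For generative adversarial networks, \citet{arj} showed that a near-perfect discriminator makes the generator's gradient vanish. Eq.~\eqref{up} and Corollary~\ref{c1} express the same principle for occupancy measures.

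It is known that policy gradient estimates become noisier as the policy noise shrinks \citep{zhao,bastani,grieco}. The closest result to Theorem~\ref{t2} is that of \citet{kallus}. For scalar actions and bandwidth $\sigma$, they obtain variance of order $1/(n\sigma^3)$ for kernel-smoothed off-policy gradients, assuming smooth dynamics, bounded density ratios and $n\sigma\to\infty$. The scale $1/(n\sigma^{m+2})$ is the classical variance of a kernel estimate of a density gradient, and we do not claim it as new. A large variance does not imply a likely explosion, as Theorem~\ref{t2}(i) shows. Theorem~\ref{t2} adds divergence in probability for arbitrary dynamics, the lower edge of the window, and the exact law at that edge. That a few samples can dominate a narrow kernel estimate is also known; see \citet{biroli} for a high-dimensional analysis.

The likelihood-ratio gradient and the use of baselines go back to \citet{williams}, and scores of stationary distributions were studied by \citet{morimura}. The moment argument in Lemma~\ref{l1}(b) is standard for martingales. The proof of Theorem~\ref{t3} is a quantitative form of the classical local relation between the JS divergence and Fisher information.

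\end{document}
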